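# Trial and Error as Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who does not know that she is in a game may model her situation as a one-person decision problem whose payoffs change from time to time. This paper shows that optimal behavior under such a model leads to Nash equilibrium. Each player sees only her own actions and payoffs, and payoffs are subject to full-support noise. She holds a standard change-point prior, in which regimes have power-law durations and may be permanent. She maximizes her discounted expected payoff, subject to taste shocks and trembles. In almost every finite game that has a pure Nash equilibrium, if the shocks and trembles are small enough, then with probability one play is an approximate Nash equilibrium in all but a vanishing fraction of periods. The result holds for every prior in the class and every discount factor, and these may differ among players. The moods postulated in interactive trial and error learning (Young, 2009), and their spread from one player to another, arise here from Bayes' rule.

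## 1. Introduction

A shopkeeper posts a price every morning and counts her receipts every evening. She does not see what her rivals charge, and she may not know that she has rivals. Her receipts are noisy, and once in a while the pattern seems to shift. A statistician would advise her to treat the prices as the arms of a bandit that is subject to changes of regime, to update by Bayes' rule, and to optimize. Suppose that all the shopkeepers in town take this advice. Each then has the wrong model, because the shifts that she attributes to nature come from the others' learning, which responds in turn to hers. Do they find an equilibrium anyway?

It is known that equilibrium can be learned with this little information. Regret testing is one method (Foster and Young, 2006; Germano and Lugosi, 2007). A simpler one is *interactive trial and error learning* (Young, 2009), in which a content player experiments rarely, and a player who has been made discontent by others searches at random. It works in generic games that have a pure equilibrium. Pradelski and Young (2012) modify it to select efficient equilibria, and Babichenko (2012) identifies limits on what payoff-based rules can do. All of these rules are prescriptions. The random search on which they depend is put in by hand, and they do not say why an individual would want to follow them.

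Models of Bayesian learning do say why players act as they do, but here convergence is the difficulty. A Bayesian who observes the others and thinks their behavior is stationary follows fictitious play. This can cycle forever, even when there are pure equilibria (Shapley, 1964; Foster and Young, 1998). Kalai and Lehrer (1993) obtain convergence when the priors contain a grain of truth, a condition that is hard to meet (Nachbar, 1997; Foster and Young, 2001).

Suitable priors can be specially constructed. Noguchi (2015) does this for slightly perturbed repeated games with perfect monitoring and approximately optimal behavior. Leike, Taylor, and Fallenstein (2016) and Wyeth et al. (2025) use reflective oracles; when the game is unknown, their convergence result is for Thompson sampling rather than optimal play. For ordinary statistical models the general results are conditional: *if* behavior settles down, its limit is an equilibrium of an appropriate kind (Fudenberg and Kreps, 1993; Esponda and Pouzo, 2016).

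This paper shows that, in generic games with a pure equilibrium, neither a prescribed rule nor a constructed prior is needed. The players may use the usual Bayesian change-point model (Barry and Hartigan, 1992), provided that regime lengths have a power-law tail, as in Willems (1996), and that a regime may be permanent. Each player chooses her prior separately and optimizes exactly. Payoffs must be noisy, and choices must be subject to sufficiently small taste shocks and trembles. Under these conditions, with probability one, play is an approximate equilibrium in all but $O(t^\delta)$ of the first $t$ periods. The exponent $\delta$ can be made as small as we like by reducing the perturbations. To my knowledge this is the first global result, for a class of games of this generality, about optimizing players who hold a standard prior and see only their own payoffs.

## 2. Bayesian trial and error

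Let $G$ be a game with players $N=\{1,\dots,n\}$, $n\ge2$, and finite joint action space $A=\prod A_i$, where $|A_i|\ge2$. Player $i$'s possible payoffs form a finite set $Y_i\subset[0,1]$ with at least two elements. When $a\in A$ is played, the payoffs are drawn independently from distributions $\nu_i(\cdot\mid a)$ that have full support on $Y_i$. Let $u_i(a)$ be the mean of $\nu_i(\cdot\mid a)$. We extend $\nu_i$ and $u_i$ multilinearly to mixed actions. The game is played in periods $t=1,2,\dots$, and each player observes only her own action and payoff.

**Beliefs.** An *environment* $\theta$ for player $i$ assigns a payoff distribution $\theta(\cdot\mid a_i)$ to each of her actions. The set $\Theta_i$ of environments is a product of simplices, of dimension $d_i=|A_i|(|Y_i|-1)$.

She believes that time is divided into consecutive *regimes*, the first of which begins in period 1. Their lengths are independent draws from a distribution $q_i$ on $\{1,2,\dots,\infty\}$. Each regime has its own environment, drawn independently from a distribution $\pi_i$. Her payoff in period $t$ is drawn from $\theta_t(\cdot\mid a_i)$, where $a_i$ is her action and $\theta_t$ is the environment then in force. She observes neither the environments nor the dates at which they change.

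**Definition.** Such a prior is *regular* if $\pi_i$ has a density that is bounded and bounded away from zero, $q_i(\infty)>0$, and for some $k_i>1$ the numbers $\ell^{k_i}q_i(\ell)$, $1\le\ell<\infty$, are bounded and bounded away from zero.

For example, let $\pi_i$ be uniform. Let a regime be permanent with probability one-half, and otherwise end at a constant rate drawn uniformly from $[0,1]$. Then $q_i(\ell)=1/(2\ell(\ell+1))$, so the prior is regular. The power law simply reflects ignorance of the rate of change.

**Behavior.** In each period player $i$ privately observes a vector of taste shocks $\xi\in[0,\varepsilon]^{A_i}$, drawn from a fixed distribution that has a density. She then selects an action. With probability $\varepsilon_i\in(0,\varepsilon]$ she trembles, and her selection is replaced by a uniformly random action. Shocks and trembles are independent across periods and players, and she knows their distributions. We say that these *perturbations have size at most $\varepsilon$*.

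If she plays $a_i$ and receives $y_i$, her utility is $y_i+\xi(a_i)$. She has a discount factor $\beta_i\in[0,1)$. Her strategy is *optimal* if, after every history, it maximizes her expected discounted utility under her prior.

Given a vector $V$ of values for her actions, let

$$B_i(V)(a_i)=(1-\varepsilon_i)\,\mathrm{Prob}\{a_i\text{ maximizes }V+\xi\}+\varepsilon_i/|A_i|.$$

The map $B_i$ is continuous, and is unaffected by adding a constant to $V$. A mixed profile $x$ is a *perturbed equilibrium* if $x_i=B_i(u_i(\cdot,x_{-i}))$ for all $i$. Every perturbed equilibrium is a Nash $2\varepsilon$-equilibrium of $G$.

**Definition.** $G$ is *strongly interdependent* if, for every nonempty proper subset $D\subset N$ and all mixed actions $(x_j)_{j\notin D}$, there are a player $j\notin D$, an action $a_j$ with $x_j(a_j)>0$, and joint actions $b,b'\in A_D$ such that

$$u_j(a_j,b,x_{-D-j})\ne u_j(a_j,b',x_{-D-j}).$$

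If only pure $x_j$ are considered, this is Young's interdependence condition. We show in Section 6 that almost every game is strongly interdependent and has no pure equilibria that fail to be strict.

Let $x_i(t)$ be the distribution of $i$'s action in period $t+1$, given the actions and payoffs through period $t$. Her *forecast* at $t$ is the vector of payoffs that she expects her actions to yield in period $t+1$. The correct forecast is $u_i(\cdot,x_{-i}(t))$.

**Theorem 1.** *Let $G$ be a strongly interdependent game with full-support payoff noise and at least one strict Nash equilibrium. Let the players have regular priors, and let $0<\delta<1$. There is an $\varepsilon>0$, depending only on $G$, $\delta$, and the exponents $k_i$, such that the following holds for all perturbations of size at most $\varepsilon$, all discount factors, and all optimal strategies.*

*With probability one there is a set $S$ of periods, with $|S\cap[1,t]|=O(t^\delta)$, such that as $t\to\infty$ outside $S$, the distance from $x(t)$ to the set of perturbed equilibria tends to zero and so does every forecast error. In particular, $x(t)$ is a Nash $\delta$-equilibrium in all but $O(t^\delta)$ of the first $t$ periods. Moreover, each strict equilibrium has positive probability of being played, apart from trembles, from some period on.*

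The constant implicit in $O(t^\delta)$ is random. The theorem does not say that the equilibria approached are always pure.

## 3. Discussion

Here is an informal outline of the argument. Call the probability that a player assigns to a change of regime next period her *doubt*. At date $t$ she is *discontent* if her doubt is at least $t^{-\eta}$, where $\eta$ is a small number, and *content* otherwise. These labels are used only in the analysis. A content player's beliefs agree with her recent experience and move slowly. Hence, when everyone is content, play is close to equilibrium.

The difficulty is that some players may remain unsettled while others, who have learned to regard the resulting fluctuations as noise, grow ever more confident. If equilibrium requires a confident player to change her action, something must first make her doubt.

Two features of Bayesian learning combine to do this. First, a discontent player is impressionable. A short run of bad luck with her other actions will persuade her that any given action is best. After that she seldom samples the others, as in Rothschild (1974), so the probability that she stays put for $T$ more periods is roughly $e^{-O(\varepsilon T)}$. Second, however confident a player is at date $t$, about $M\log t$ periods of conflicting evidence will convince her that the regime has changed, where $M$ does not depend on $\varepsilon$.

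It follows that, with probability at least $t^{-O(M\varepsilon)}$, the discontent players hold one joint action and then another for long enough to unsettle someone else. Repeating this makes everyone discard the past, and a strict equilibrium then has a fair chance of capturing play for good. When $\varepsilon$ is small these probabilities decline very slowly with $t$. So either capture occurs, or discontent is rare.

The plan of enlarging the set of discontent players, by first shifting someone's payoff and then shifting it again, comes from Young (2009). The idea that rejecting a model can drive the search for equilibrium is due to Foster and Young (2003), whose players test hypotheses and replace them at random. Here neither search nor rejection is part of the specification, so both have to be derived from the posterior. There is also no finite Markov chain to work with. In place of resistances we use relative entropy, through a change of measure of the kind familiar from Lai and Robbins (1985).

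## 4. Proof of theorem 1: preliminaries

This section concerns a single player, so we drop the subscript $i$. Write $\Pr_t$ and $E_t$ for her posterior after period $t\ge1$. The letters $c$ and $C$ denote positive constants that depend only on the priors. The letter $K$ denotes a constant that may also depend on the game, the perturbations, the discount factors, and the parameters $\rho$ and $\zeta$ below. Constants may change from line to line. They never depend on dates, histories, or environments.

We write $\|\cdot\|$ for total variation distance, maximized over actions when two environments are compared. The vector of mean payoffs in environment $\theta$ is $\bar\theta$. For relative entropy we use the chain rule, Pinsker's inequality $\mathrm{KL}(Q\,\|\,P)\ge2\|Q-P\|^2$, and the following consequence of the data processing inequality (Cover and Thomas, 2006): for every event $F$,

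$$Q(F)\log(1/P(F))\le \mathrm{KL}(Q\,\|\,P)+\log2. \tag{1}$$

Say that there is a *break* in a period if a new regime begins in it. Let $\ell_t$ be the age of the regime in force in period $t$, counting that period. The player's *doubt* is $w(t)=\Pr_t\{\text{break in period }t+1\}$. A regime that has reached age $\ell$ has total length $\ell+j$ with probability between $q(\ell+j)$ and $q(\ell+j)/q(\infty)$. Therefore

$$c\,E_t[\ell_t^{-k}]\le w(t)\le C\,E_t[\ell_t^{-k}],\qquad \Pr\nolimits_t\{\text{break in }(t,t+H]\}\le CHw(t). \tag{2}$$

In particular $w(t)\ge ct^{-k}$.

For an interval $I$ of periods, let $L_\theta(I)=\prod_{\tau\in I}\theta(y_\tau\mid a_\tau)$ be the likelihood of her payoffs in $I$. Then

$$\int L_\theta(I)\,d\pi(\theta)\ge c\,|I|^{-d}\max_\theta L_\theta(I). \tag{3}$$

To see this, shrink $\Theta$ toward a maximizer by the factor $1/(|I|+1)$. The resulting set has relative volume $(|I|+1)^{-d}$, and on it the likelihood is at least $1/e$ times the maximum.

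The first lemma says that doubt fades slowly, whatever the player observes.

**Lemma 1.** *If $s<t$, then $w(t)\ge c\,w(s)(t-s)^{-k-d}$.*

**Proof.** Let $I=(s,t]$. At date $s$, the event that a permanent regime begins in period $s+1$ has probability $w(s)q(\infty)$, and (3) bounds from below the likelihood that it gives to the data in $I$. The event that there is no break in $I$ gives these data likelihood at most $\max_\theta L_\theta(I)$. By Bayes' rule, $\Pr_t\{\text{break in }I\}\ge c\,w(s)|I|^{-d}$. A break in $I$ implies $\ell_t\le|I|$, so the result follows from (2). ∎

For an interval $J$, let $m_J(a)$ be the number of times that she played $a$ in $J$, and let $f_J(\cdot\mid a)$ be the empirical distribution of the resulting payoffs.

**Lemma 2.** *Let $J\subseteq I=(s,t]$ be intervals with $m_J(a)\ge1$. For every $\zeta>0$,*

$$\Pr\nolimits_t\{\text{no break in }I,\ \|\theta_t(\cdot\mid a)-f_J(\cdot\mid a)\|\ge\zeta\}\le \frac{C|I|^C}{w(s)}\,e^{-2\zeta^2m_J(a)}.$$

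**Proof.** Cut $I$ into at most three intervals, one of which is $J$, and let $\hat L$ be the product of their maximum likelihoods. At date $s$, the event that there is a break at the start of each piece, and no other future break, has probability at least $c\,w(s)|I|^{-2k}$. By (3) it gives the data likelihood at least $c|I|^{-3d}\hat L$. A single environment $\theta$ gives the data likelihood at most

$$\hat L\exp\big(-m_J(a)\,\mathrm{KL}(f_J(\cdot\mid a)\,\|\,\theta(\cdot\mid a))\big).$$

Now apply Pinsker's inequality and Bayes' rule. ∎

Next we relate beliefs to behavior. Let $V_t(a)$ be the player's optimal expected discounted utility if $a$ is played in period $t+1$, leaving out that period's taste shock. An optimal strategy selects an action that maximizes $V_t+\xi$, so $x(t)=B(V_t)$. Measure the distance between her predictions and an environment $\theta$ by

$$\Delta_H(t,\theta)=\max\Big|\,E_t\prod_{j=1}^H\theta_{t+j}(y_j\mid a_j)-\prod_{j=1}^H\theta(y_j\mid a_j)\Big|,$$

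where the maximum is over all sequences of $H$ actions and payoffs. By (2),

$$\Delta_H(t,\theta)\le CH\big(E_t\|\theta_t-\theta\|+w(t)\big). \tag{4}$$

**Lemma 3.** *For every $\zeta>0$ there are $H$ and $\zeta'>0$ such that, whenever $\Delta_H(t,\theta)\le\zeta'$, all coordinates of $V_t-\bar\theta$ are within $\zeta$ of a common number.*

**Proof.** Fix a continuation strategy and the taste shocks. Compare the distribution of the next $H$ actions and payoffs under her posterior with their distribution in the permanent environment $\theta$. The probability of each sequence differs by at most $\Delta_H(t,\theta)$, and there are $(|A||Y|)^H$ sequences. Later periods contribute at most $(1+\varepsilon)\beta^H/(1-\beta)$ to her utility. Hence, if $H$ is large and $\zeta'$ is then small, the two expected utilities differ by at most $\zeta$ for every strategy, and so do their suprema. When $\theta$ is known and permanent, the supremum after playing $a$ is $\bar\theta(a)$ plus a term that does not depend on $a$. ∎

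**Definition.** Fix the $H$ and $\zeta'$ that Lemma 3 gives for $\zeta=\varepsilon/3$. The player *expects $\theta$* at date $t$ if $\Delta_H(t,\theta)\le\zeta'$.

Let $[a]$ denote the mixed action that results from selecting $a$ and possibly trembling. Since taste shocks lie in $[0,\varepsilon]$,

$$\text{if she expects }\theta\text{ at }t\text{ and }\bar\theta(a)\ge\bar\theta(a')+2\varepsilon\text{ for all }a'\ne a,\text{ then }x(t)=[a]. \tag{5}$$

The last two lemmas describe how her beliefs respond to artificial data. Fix any history through period $s$. Say that a law $Q$ *simulates $\theta$ after $s$* if, under $Q$, her later action-payoff pairs are independent and identically distributed, each action has probability at least $\rho>0$, and the payoff to $a$ has distribution $\theta(\cdot\mid a)$. Her posterior remains the same function of the history as before.

**Lemma 4.** *Let $Q$ simulate $\theta$ after $s$, and let $T\ge2$. The $Q$-expected number of dates in $[s,s+T)$ at which she does not expect $\theta$ is at most $K\log(T/w(s))$.*

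**Proof.** Fix $r\in\{0,\dots,H-1\}$, and take $\lceil T/H\rceil$ consecutive blocks of $H$ periods starting after date $s+r$. Multiply together the probabilities that she assigns, at the start of each block, to its payoffs given its actions. The product is the probability that she assigns at date $s+r$ to all of these payoffs. By (3) and Lemma 1, it is at least $w(s)T^{-d}/K$ times their likelihood under $\theta$.

For each block, consider the relative entropy of its law under $Q$ with respect to the law in which actions follow $Q$ and payoffs follow her prediction. Taking logarithms and expectations above shows that the expected sum of these relative entropies is at most $K\log(T/w(s))$. If she does not expect $\theta$ at the start of a block, the two laws differ by at least $\rho^H\zeta'$ on some sequence, so the relative entropy is at least $2(\rho^H\zeta')^2$. This bounds the expected number of such blocks. Summing over $r$ proves the lemma. ∎

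Lemma 4 leaves room for infinitely many false alarms. The next lemma shows that they come to an end, and that they do so quickly if she has already discarded the distant past.

**Lemma 5.** *Let $Q$ simulate $\theta$ after $s$, and suppose that $E_s[\ell_s^d]\le\Lambda$. There is a $\kappa>0$, depending only on $k$, such that for all $\zeta>0$ and $T\ge1$,*

$$Q\{E_t\|\theta_t-\theta\|+w(t)>\zeta\text{ for some }t\ge s+T\}\le K\Lambda^{k+1}T^{-\kappa}.$$

*In particular, $E_t\|\theta_t-\theta\|+w(t)\to0$ with $Q$-probability one.*

**Proof.** By (2) and Jensen's inequality, $w(s)\ge c\Lambda^{-k}$. Choose $\kappa$ with $0<2\kappa<\min\{1,k-1\}$. For $t=s+v$, put $h=\lceil v^\kappa\rceil$, and let $F_v$ be the event that there is a break in $(t-h,t]$. Let

$$X_v=\Pr\nolimits_t\{\text{not }F_v,\ \|\theta_t-\theta\|>\zeta/2\}.$$

By (2),

$$E_t\|\theta_t-\theta\|+w(t)\le \zeta/2+Ch^{-k}+X_v+C\Pr\nolimits_t(F_v).$$

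By enlarging $K$ we may assume that $h\le v/2$ and $Ch^{-k}\le\zeta/4$ for all $v\ge T$. By Markov's inequality, it then suffices to bound the sums over $v\ge T$ of the $Q$-expectations of $X_v$ and $\Pr_t(F_v)$.

By Hoeffding's inequality, except with $Q$-probability $Ke^{-h/K}$, each action is played at least $\rho h/2$ times in $(t-h,t]$, and its empirical payoff distribution is within $\zeta/4$ of the one given by $\theta$. Lemmas 1 and 2 then give $E_Q[X_v]\le K\Lambda^kv^Ke^{-h/K}$. The sum of these terms is at most $K\Lambda^kT^{-\kappa}$.

To deal with $\Pr_t(F_v)$, condition on her actions in $(s,t]$, and let $m_a$ be the number of plays of $a$. Group the possible payoff sequences into classes according to how often each action produced each payoff. The number of possible count vectors for $m$ plays of one action is

$$g(m)=\prod_{j=1}^{|Y|-1}\frac{m+j}{j}.$$

If an environment is drawn uniformly from $\Theta$, then by the Dirichlet integral the count vectors of different actions are independent and uniformly distributed.

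Let $Z$ denote her probabilities at date $s$, given these actions. By considering a permanent regime that begins in period $s+1$, we find that every sequence $y$ in a class $\Gamma$ satisfies

$$Z(y)\ge \frac{c\,w(s)}{|\Gamma|\prod_a g(m_a)}.$$

Under $Q$, all sequences in a class are equally likely. Therefore

$$E_Q[\Pr\nolimits_t(F_v)\mid\text{actions},\Gamma]=\frac1{|\Gamma|}\sum_{y\in\Gamma}\frac{Z(y,F_v)}{Z(y)}\le\frac{C}{w(s)}\,Z(\Gamma,F_v)\prod_ag(m_a). \tag{6}$$

To bound $Z(\Gamma,F_v)$, condition on $\ell_s$ and on the dates of all later breaks. Let $R$ be the total number of regimes from period $s$ on, including the one in force at $s$. Their environments are conditionally independent. The first has density at most $C\ell_s^d$, by (3), and the others have density at most $C$.

For each action $a$, pick a regime that contains $m_a'\ge m_a/R$ of its plays in $(s,t]$. Replacing the distributions of the picked environments by uniform ones costs a factor of at most $C\ell_s^d$. After this replacement, the count vector of each $a$ in its picked regime is uniform and independent of all other counts. Thus $\Gamma$ has conditional probability at most $C\ell_s^d/\prod_ag(m_a')$. Since $g(m_a)\le R^{|Y|-1}g(m_a')$, it follows from (6) that

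$$E_Q[\Pr\nolimits_t(F_v)]\le \frac{C}{w(s)}\,E_s[\ell_s^dR^d\,\mathbf 1_{F_v}]. \tag{7}$$

Let $s+\lambda$ be the date of the last break, with $\lambda=0$ if there is none after $s$. A break in period $s+r$ causes $F_v$ only if $r\le v<r+\lceil v^\kappa\rceil$. For $v\ge T$ this implies $T\le v<2r$, so there are at most $Cr^\kappa\le Cr^{2\kappa}T^{-\kappa}$ such values of $v$. Hence

$$\sum_{v\ge T}\mathbf 1_{F_v}\le CR\lambda^{2\kappa}T^{-\kappa}.$$

Whatever $\ell_s$ is, the wait until the next break equals $j$ with probability at most $Cj^{-k}$. The same bound holds for each later wait, and each new regime is permanent with probability $q(\infty)$. Also, $\lambda^{2\kappa}$ is at most the sum of the $2\kappa$-th powers of the finite waits. Since $2\kappa<k-1$,

$$E_s[R^{d+1}\lambda^{2\kappa}\mid\ell_s]\le C\sum_{r\ge1}r^{d+2}(1-q(\infty))^r\le C.$$

Summing (7) over $v\ge T$ now gives at most $C\Lambda^{k+1}T^{-\kappa}$, as required. The last assertion follows because $\Lambda=s^d$ is always admissible. ∎

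## 5. Proof of theorem 1

Let $P$ be the true law of play. Every finite history of actions and payoffs has positive probability under $P$. Given the history through $t$, the next actions are independent, with distributions $x_i(t)$.

We begin by choosing $\varepsilon$. By compactness there is a $\gamma>0$ such that, in the definition of strong interdependence, we can always arrange that $x_j(a_j)\ge\gamma$ and that the two payoffs differ by at least $\gamma$. Put

$$M=16\gamma^{-3}\big(1+\max_i(k_i+d_i)\big).$$

Choose $\varepsilon\le\delta/3$ so small that:

- $16n^2M\varepsilon\le\delta/3$;
- $u_i(a)\ge\min Y_i+2\varepsilon$ for all $i$ and $a$;
- for each strict equilibrium $a^*$ and each $i$, the action $a_i^*$ beats $i$'s other actions by at least $2\varepsilon$ whenever each $j\ne i$ plays $a_j^*$ with probability at least $1-\varepsilon$.

Now fix the perturbations, discount factors, and optimal strategies. A number $\eta>0$ will be chosen in Claim 3; no constant $K$ depends on it. Player $i$ is *discontent* at date $\tau$ if $w_i(\tau)\ge\tau^{-\eta}$, and is *content* otherwise.

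Given a date $t$, put $W=\lceil\log t\rceil^2$ and $T=\lceil M\log t\rceil$. We consider only large $t$, so that $4nT\le W$. The symbol $o(1)$ denotes a quantity that tends to zero as $t\to\infty$, uniformly over the histories in question.

**Definition.** The *windows* of $t$ are $(t-2W,t-W]$ and $(t-W,t]$. The date $t$ is *typical* if, in each window, the number of occurrences of each pair $(a_i,y_i)$ is within $W^{7/8}$ of the sum of its one-period conditional probabilities.

By Azuma's inequality, $t$ fails to be typical with probability at most $K\exp(-(\log t)^{3/2}/2)$. This is summable, so almost surely all large dates are typical. At a large typical date, each action has been played at least $W/K$ times in each window.

**Claim 1.** *Let $t$ be typical, let $J$ be one of its windows, and let $\tau$ be a date from the end of $J$ through $t+W$. If $w_i(\tau)\le t^{-\eta/2}$, then for player $i$,*

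$$E_\tau\|\theta_\tau-f_J\|=o(1)\qquad\text{and}\qquad x_i(\tau)=B_i(\bar f_J)+o(1).$$

**Proof.** Let $I$ run from the start of $J$ through $\tau$, so that $|I|\le3W$. By (2), the posterior probability of a break in $I$ is at most $CW^kt^{-\eta/2}=o(1)$. Fix $\zeta>0$. By Lemma 2, the posterior probability that there is no break in $I$ and $\|\theta_\tau-f_J\|\ge\zeta$ is at most $CW^Ct^ke^{-W/K}=o(1)$. This proves the first statement. The second follows from (4), Lemma 3, and the continuity of $B_i$. ∎

**Claim 2.** *If $t$ is typical and everyone is content at $t$, then $x(t)$ is within $o(1)$ of a perturbed equilibrium, and all forecast errors are $o(1)$.*

**Proof.** By Lemma 1, $w_i(\tau)\le t^{-\eta/2}$ for all $i$ and all $\tau\in[t-W,t]$. Claim 1, applied to the earlier window, shows that $x(\tau)=x(t)+o(1)$ at these dates. Since $t$ is typical, $i$'s empirical payoff distribution for each $a_i$ in the later window is therefore within $o(1)$ of $\nu_i(\cdot\mid a_i,x_{-i}(t))$.

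Now apply Claim 1 to the later window, with $\tau=t$. Because $w_i(t)=o(1)$, her forecast error is $o(1)$, and $x_i(t)=B_i(u_i(\cdot,x_{-i}(t)))+o(1)$. The claim follows by continuity and compactness. ∎

It remains to show that either play settles for good or discontent is rare. Fix a large typical date $t$. For each player $j$ let $\hat x_j=B_j(\bar f_J)$, where $J=(t-W,t]$. By Claim 1, $j$ plays $\hat x_j+o(1)$ at every date in $[t,t+W]$ at which she is content.

Choose $\alpha>0$ with the following property. Suppose that the empirical frequencies of the pairs $(a_j,y_j)$ are within $\alpha$ of their probabilities under some profile, and that the profile gives $a_j$ probability at least $\gamma$. Then $a_j$ has frequency at least $\gamma/2$, and its empirical payoff distribution is within $\gamma/4$ of its payoff distribution under the profile.

**Definition.** A set $D$ of players *holds* $b\in A_D$ *from date $s$* if at least one of the following occurs:

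(i) some player outside $D$ is discontent at some date in $[s,s+T]$;

(ii) in $(s,s+T]$, the frequency of every pair $(a_j,y_j)$, $j\in N$, is within $\alpha$ of its probability under the profile $(b,\hat x_{-D})$.

**Claim 3.** *If $\eta$ is small enough, the following is true for all large typical $t$. Let $t\le s\le t+W-T$, and suppose that every member of $D$ has been discontent at some date in $[t,s]$. Then for every $b\in A_D$, the conditional probability that $D$ holds $b$ from $s$ is at least $t^{-4nM\varepsilon}$.*

**Proof.** Define a law $Q$ under which the periods after $s$ are independent and identically distributed, as follows. The players choose independently. Each $j\notin D$ plays $\hat x_j$. Each $i\in D$ plays every action other than $b_i$ with probability $\rho$, and plays $b_i$ otherwise. Payoffs are drawn as in $G$, except that a player $i\in D$ who does not play $b_i$ receives $\min Y_i$.

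For each $i\in D$, the law $Q$ simulates an environment $\theta^i$ in which $b_i$ beats her other actions by at least $2\varepsilon$. By (5), under $P$ she plays $[b_i]$ whenever she expects $\theta^i$.

The one-period relative entropy of $Q$ with respect to $P$ is a sum of one term for each player, covering her action and her payoff. If $i\in D$ expects $\theta^i$, then as $\rho\to0$ her term tends to a limit that is at most $-\log(1-\varepsilon)<2\varepsilon$. Fix $\rho$ so small that this term is at most $2\varepsilon$, and that the $Q$-probabilities of all pairs $(a_j,y_j)$ are within $\alpha/2$ of those under $(b,\hat x_{-D})$. This can be done independently of $\hat x$. If $i\in D$ does not expect $\theta^i$, her term is at most $K$. If $j\notin D$ is content, her term is $o(1)$, by Claim 1 and the lower bound on her action probabilities.

Stop the process at the first date from $s$ on at which someone outside $D$ is discontent, or at $s+T$ if that comes first. By Lemma 1, $w_i(s)\ge t^{-2\eta}$ for all $i\in D$. By the chain rule and Lemma 4, the relative entropy of the stopped laws is at most

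$$(2n\varepsilon+o(1))T+K\log(Tt^{2\eta})=(2nM\varepsilon+2K\eta+o(1))\log t.$$

Choose $\eta$ so that $2K\eta\le nM\varepsilon$. Whether $D$ holds $b$ is determined by the stopped history. This event has $Q$-probability $1-o(1)$, because (ii) does. The claim now follows from (1). ∎

**Claim 4.** *Let $t$ be large and typical, and let someone be discontent at $t$. With conditional probability at least $t^{-\delta/3}$, there is a date $s\in(t,t+W]$ at which $E_s[\ell_s^d]\le(\log t)^C$ for every player.*

**Proof.** We first record the effect of two holds on an observer. Suppose that $(t,s]$, with $s\le t+W$, contains two holds in which (ii) occurs. Suppose also that both profiles give some action $a_j$ probability at least $\gamma$, and that its expected payoffs under them differ by at least $\gamma$.

Then $a_j$ is played at least $\gamma T/2$ times in each hold. Since payoffs lie in $[0,1]$, its two empirical payoff distributions are at least $\gamma/2$ apart. Every distribution is therefore at least $\gamma/4$ from one of them. Applying Lemma 2 to each hold, we find that for player $j$,

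$$\Pr\nolimits_s\{\text{no break in }(t,s]\}\le CW^Ct^{k_j}e^{-\gamma^3T/16}\le t^{-d_j}. \tag{8}$$

By (2) it follows that $w_j(s)\ge cW^{-k_j}$, so $j$ is discontent at $s$.

Now proceed in stages of $2T$ periods, starting at $t$. At the beginning of a stage, let $D$ be the set of players who have been discontent at some date from $t$ on. It is nonempty. If $D\ne N$, apply strong interdependence to $D$ and $\hat x_{-D}$ to obtain $j$, $a_j$, $b$, and $b'$. Suppose that $D$ holds $b$ and then holds $b'$. Either (i) occurs in one of the holds, or (ii) occurs in both and $j$ becomes discontent by (8). In either case $D$ grows. After at most $n-1$ such stages, $D=N$.

Then devote one more stage to each player $j$. Fix any action $a_j$. Strong interdependence, applied to $N\setminus\{j\}$, gives $b,b'\in A_{-j}$ with $|u_j(a_j,b)-u_j(a_j,b')|\ge\gamma$. Suppose that $N$ holds $(a_j,b)$ and then holds $(a_j,b')$. There are no outsiders, so (ii) occurs in both holds.

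At the final date $s$, inequality (8) holds for every player, and hence

$$E_s[\ell_s^d]\le W^d+s^dt^{-d}\le(\log t)^C.$$

We have used at most $4n$ holds. By Claim 3, they all occur with probability at least $t^{-16n^2M\varepsilon}\ge t^{-\delta/3}$. ∎

Fix a strict equilibrium $a^*$, and let $x_i^*=[a_i^*]$. By the choice of $\varepsilon$, the profile $x^*$ is a perturbed equilibrium. Let $\theta^{*i}$ be the environment given by $\theta^{*i}(\cdot\mid a_i)=\nu_i(\cdot\mid a_i,x^*_{-i})$.

Say that play is *captured* if $E_\tau\|\theta_\tau-\theta^{*i}\|+w_i(\tau)\to0$ for every $i$. In this event, (4) and (5) show that $x(\tau)=x^*$ from some date on, and the forecast errors tend to zero. Let $p(\tau)$ be the $P$-probability of capture given the history through $\tau$.

**Claim 5.** *Suppose that $E_s[\ell_s^d]\le\Lambda$ for every player, where $\Lambda\ge2$. There is an integer $m\le\Lambda^K$ such that $p(s+m)\ge1/2$ with conditional probability at least $\Lambda^{-K}$.*

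**Proof.** Let $Q$ be the law under which $x^*$ is played in every period after $s$, with the true payoff distributions. It simulates $\theta^{*i}$ for each $i$. Let $U$ be the event that every player $i$ expects $\theta^{*i}$ at every date from $s+m$ on. By (4) and Lemma 5, we can choose $2\le m\le\Lambda^K$ so that $Q(U)\ge3/4$. Let $F$ be the set of histories through $s+m$ after which $U$ has conditional $Q$-probability at least $1/2$. Then $Q(F)\ge1/2$.

By (5), the one-period transitions of $P$ and $Q$ coincide whenever every $i$ expects $\theta^{*i}$. Hence, given the history through $s+m$, the two laws agree on subsets of $U$. By Lemma 5, capture has $Q$-probability one after any history. Therefore $p(s+m)\ge1/2$ on $F$.

In the periods $(s,s+m]$, the one-period relative entropy of $Q$ with respect to $P$ is zero when every $i$ expects $\theta^{*i}$, and is at most $K$ otherwise. Since $w_i(s)\ge c\Lambda^{-k_i}$, Lemma 4 bounds the total by $K\log\Lambda$. By (1), $P(F)\ge\Lambda^{-K}$. ∎

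Taking $s=1$ and $\Lambda=2$ shows that capture has positive probability. Since $a^*$ was arbitrary, this proves the last sentence of the theorem.

Call a large typical date at which someone is discontent an *opportunity*. By Claims 4 and 5, there is a constant $K$ such that an opportunity $t$ is followed within $(\log t)^K$ periods by a date with $p\ge1/2$, with conditional probability at least $t^{-\delta/2}$. Call this a *success*. Let $t_1$ be the first opportunity, and let $t_{r+1}$ be the first one after $t_r+(\log t_r)^K$. The sequence may be finite.

We use two theorems of Lévy (see Durrett, 2019). First, $p(\tau)$ converges almost surely to the indicator of capture. Thus, almost surely, if play is not captured there are only finitely many successes. Second, a sequence of adapted events almost surely occurs infinitely often if the sum of their successive conditional probabilities diverges. It follows that, almost surely, if play is not captured then

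$$\sum_r t_r^{-\delta/2}<\infty.$$

In this case only $O(t^{\delta/2})$ of the $t_r$ lie in $[1,t]$. So there are $O(t^{\delta/2}(\log t)^K)=O(t^\delta)$ opportunities in $[1,t]$.

If play is captured, let $S$ be empty. Otherwise let $S$ be the set of dates at which someone is discontent. Almost surely all but finitely many of these are opportunities, and Claim 2 applies at all large dates outside $S$. Finally, $2\varepsilon<\delta$, so every profile sufficiently close to a perturbed equilibrium is a Nash $\delta$-equilibrium. Theorem 1 is proved. ∎

## 6. Generic payoffs

Young (2009) points out an obstacle to using interdependence with mixed strategies: a player may have a mixture that makes her average payoff independent of what the others do. A Bayesian, however, keeps a separate account for each action. To be insulated from the others she must be insulated action by action, and this imposes more equations than there are probabilities to adjust.

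**Theorem 2.** *Fix $A$, with $n\ge2$ and $|A_i|\ge2$ for all $i$. For Lebesgue-almost every array of mean payoffs $u\in\mathbb R^{n|A|}$, the game is strongly interdependent and all of its pure equilibria are strict. Hence theorem 1 applies, under full-support payoff noise, to almost every game that has a pure Nash equilibrium.*

**Proof.** A pure equilibrium that is not strict requires a payoff tie, and ties occur on a null set.

For the first assertion, fix a nonempty proper subset $D$, distinct $b,b'\in A_D$, and nonempty sets $A_j'\subseteq A_j$ for $j\notin D$. Put $r=\sum_{j\notin D}|A_j'|$. The profiles $x_{-D}$ with exactly these supports form a relatively open set of dimension $r-|N\setminus D|$. If strong interdependence fails at such a profile, then

$$u_j(a_j,b,x_{-D-j})=u_j(a_j,b',x_{-D-j})\qquad\text{for all }j\notin D,\ a_j\in A_j'. \tag{9}$$

Fix $e\in\prod_{j\notin D}A_j'$. The equation for $(j,a_j)$ involves only the entries $u_j(a_j,\cdot)$, and in it the entry $u_j(a_j,b,e_{-j})$ has a positive coefficient. So the $r$ equations in (9) determine $r$ distinct entries of $u$ as smooth functions of $x_{-D}$ and the remaining entries.

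The arrays $u$ for which (9) has a solution with these supports therefore form the image, under a smooth map, of an open set of dimension

$$(n|A|-r)+(r-|N\setminus D|)<n|A|.$$

Such an image is null. There are finitely many choices of $D$ and the supports, so the theorem follows. ∎

## 7. Extensions

Optimality entered the proof only through the formula $x_i(t)=B_i(V_t)$ and Lemma 3. Theorem 1 therefore also holds if some players plan only a fixed number of periods ahead, since the proof of Lemma 3 applies to their values as well.

Nor must a player believe that successive regimes are independent. Suppose that her prior over the hidden process has a density with respect to a regular prior, and that this density is bounded and bounded away from zero. The two posteriors then differ by a bounded factor after every history. If doubt and the other posterior quantities are computed from the regular prior, her actual predictions still satisfy (4) and Lemma 4, with larger constants, and the proof goes through.

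Some questions remain open. Payoff noise is what allows a discontent player to become attached to an arbitrary action. The noise may be very rare, but the proof does not cover the noiseless case. Nor does it bound the time that passes before equilibrium play predominates. Finally, Claims 1 to 4 make no use of a pure equilibrium, whereas Claim 5 relies on behavior being exactly constant near a strict one. It seems plausible that a locally stable mixed equilibrium can also capture play, but I have not proved this.

In summary, in generic games with noisy payoffs and a pure equilibrium, slightly perturbed optimizers do not need to be told how to search, or even that they have opponents. It is enough that each holds a regular change-point prior, under which the world may have changed and may also have stopped changing.
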